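# GREEDY PURE PIXEL IDENTIFICATION UNDER BOUNDED NOISE: UPPER AND LOWER BOUNDS FOR SD-SOMP WITH ANY $q>1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-dictionary simultaneous orthogonal matching pursuit (SD-SOMP) selects hyperspectral pixels by the $\ell_q$-norm of their correlations with a residual. It is known to identify pure pixels for every $q>1$ when the data are noiseless, while published noise guarantees concern $q=\infty$. Assuming pure pixels and linearly independent endmembers, we prove a guarantee under small adversarial noise for every $q>1$, together with a converse.

Let $N$ be the number of endmembers, $\kappa$ their conditioning, and $1/\Lambda$ the guaranteed fraction of pure pixels per endmember. For $N\ge3$, $\kappa\ge8$ and $\Lambda\ge6N$, the worst-case amplification of small relative noise has exact order $\Lambda\kappa^3/(q-1)$ when $q\le1+\kappa^2$. It falls to order $\kappa$ when $q$ reaches order $\kappa^2\log\Lambda$. In the former range we also determine the exact recovery threshold up to absolute constants, provided that $q\ge3/2$ or $N\le\kappa^8$. Finally, finite $q$ is shown to reject sufficiently incoherent outliers of bounded norm, including ones that defeat $q=\infty$.

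## 1. INTRODUCTION

In the linear model of hyperspectral imaging, each pixel is a convex combination of a few material spectra, called endmembers [1]. If every material fills at least one pixel, blind unmixing reduces to locating these pure pixels.

This search can be posed as a row-sparse regression of the data on themselves [2, 3]. Fu, Ma, Chan, Bioucas-Dias and Iordache [4] applied simultaneous orthogonal matching pursuit [5] to that regression. Their main theorem says that the resulting algorithm, SD-SOMP, is exact on noiseless data for every $q>1$. At $q=\infty$ it becomes the successive projection algorithm (SPA) [6], whose robustness was proved by Gillis and Vavasis [7]. That result underlies the noise analysis in [8], the journal version of [4], and was studied further in [9, 10]. To our knowledge, no noise guarantee is available for any finite $q$. The difficulty is that the score then depends on every noisy pixel and changes at every iteration.

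This paper extends the theorem of [4] to bounded noise over its whole range of $q$, without changing the algorithm. The original theorem is the zero-noise case of Theorem 1 below. Theorem 2 gives lower bounds of the same form, for at least three endmembers and under lower bounds on $\kappa$ and $\Lambda$. Theorem 3 adds incoherent outliers of bounded norm. Our subject is finite $q$; the endpoint $q=\infty$ is included for completeness.

## 2. REVIEW OF SD-SOMP

### 2.1. Signal Model

We write $\|\cdot\|$ for the Euclidean or spectral norm. The columns of $\mathbf X\in\mathbb R^{M\times L}$ are

$$\mathbf x[n]=\mathbf A\mathbf s[n]+\mathbf v[n],\qquad \mathbf s[n]\ge\mathbf 0,\quad \mathbf 1^T\mathbf s[n]=1,\quad \|\mathbf v[n]\|\le\epsilon, \tag{1}$$

where $\mathbf A=[\mathbf a_1,\ldots,\mathbf a_N]$ has full column rank. The noise is otherwise arbitrary. Fix bounds

$$K\ge\max_i\|\mathbf a_i\|,\qquad 0<\sigma\le\sigma_{\min}(\mathbf A),\qquad \kappa=K/\sigma\ge1 .$$

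The *impurity* of pixel $n$ is $1-\max_i s_i[n]$. A pixel is pure if its impurity is zero, and mixed otherwise. We assume that each endmember has at least $p\ge1$ pure pixels, and set $\Lambda=L/p\ge N$. The choice $p=1$ is the usual pure pixel assumption.

### 2.2. The Algorithm

SD-SOMP [4] starts from $\mathbf R^{(0)}=\mathbf X$. For $k=1,\ldots,N$, it computes

$$\hat n_k\in\arg\max_n\|(\mathbf R^{(k-1)})^T\mathbf x[n]\|_q,\qquad \mathbf R^{(k)}=\mathbf P_k\mathbf X,$$

where $\mathbf P_k$ projects onto the orthogonal complement of $\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_k]$, and $\mathbf P_0=\mathbf I$. All our results hold however ties are broken.

Let $\mathbf r_1,\ldots,\mathbf r_L$ be the columns of the current residual. Since $\mathbf P_{k-1}$ is an orthogonal projector, the rule maximizes $f(\mathbf r_n)$, where

$$f(\mathbf y)=\Big(\frac1L\sum_{m=1}^L|\mathbf r_m^T\mathbf y|^q\Big)^{1/q}.$$

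For $q=\infty$, the Cauchy–Schwarz inequality shows that the rule selects a residual of largest norm.

## 3. SD-SOMP IN THE PRESENCE OF NOISE

For $t>0$, define

$$\Gamma(t)=\kappa\left(1+\frac{\Lambda}{\exp\big(t(q-1)/\kappa^2\big)-1}\right),\qquad \nu=\max\left\{1,\frac{N^{(3-2q)/4}}{\kappa^2}\right\}.$$

For $q=\infty$, put $\Gamma(t)=\kappa$ and $\nu=1$. Note that $\nu=1$ whenever $q\ge3/2$ or $N\le\kappa^8$. We set $t_0=2^{-10}$ and $\Gamma=\Gamma(t_0)$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

### 3.1. A Recovery Guarantee for Every $q>1$

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $1<q\le\infty$, assume the model of Sec. 2.1, and suppose that*

$$\epsilon\le\frac{c\,\sigma}{\sqrt N+\nu\Gamma}. \tag{2}$$

*Then, after relabeling the endmembers, SD-SOMP satisfies*

$$1-s_k[\hat n_k]\le C\,\Gamma\epsilon/\sigma,\qquad \|\mathbf x[\hat n_k]-\mathbf a_k\|\le C\kappa\Gamma\epsilon,\qquad k=1,\ldots,N. \tag{3}$$

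*Moreover, $N$ is the first $k$ for which all columns of $\mathbf R^{(k)}$ have norm at most $6\epsilon$.*

In particular, identification is exact if every mixed pixel has impurity above $C\Gamma\epsilon/\sigma$. The last claim shows that $N$ need not be known when $\epsilon$ is.

The proof uses two lemmas about a single iteration. In both, $1<q<\infty$ and $\mathbf r_1,\ldots,\mathbf r_L$ are arbitrary vectors, not all zero. Let $\mathbf r$ maximize $f$ among them, and put

$$\rho=\|\mathbf r\|,\qquad F=f(\mathbf r),\qquad \alpha_m=\mathbf r_m^T\mathbf r,$$

$$\mathbf u=\frac1{LF^q}\sum_m\operatorname{sgn}(\alpha_m)|\alpha_m|^{q-1}\mathbf r_m,\qquad w=\frac1{L\rho^2}\sum_m\alpha_m^2 .$$

Thus $w$ is the average energy removed by projecting out $\mathbf r$.

**Lemma 1** *We have $\mathbf u^T\mathbf r=1$ and $|\mathbf u^T\mathbf y|\le f(\mathbf y)/F$ for all $\mathbf y$. Also,*

$$|\mathbf u^T\mathbf r_n|\le1\ \ \text{for all }n,\qquad \|\mathbf u\|^2\le 1/F,\qquad F\le\rho^2, \tag{4}$$

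$$(F/\rho^2)^{\max\{q,2\}}\le4w/\rho^2. \tag{5}$$

*Proof:* The identity is immediate. Hölder's inequality gives the bound on $|\mathbf u^T\mathbf y|$, and hence $|\mathbf u^T\mathbf r_n|\le1$. Expanding one factor of $\mathbf u^T\mathbf u$ now gives

$$\|\mathbf u\|^2\le\frac1{LF^q}\sum_m|\alpha_m|^{q-1}\le\frac1F,$$

by the power mean inequality. Since $1=\mathbf u^T\mathbf r\le\rho\|\mathbf u\|$, we get $F\le\rho^2$.

For $q\le2$, (5) follows from $F^2\le L^{-1}\sum_m\alpha_m^2=w\rho^2$.

For $q>2$, let $\Omega=\{m:|\alpha_m|^q>2\rho^{2q}\}$. Let $\mathbf u_\Omega$ be the sum defining $\mathbf u$ restricted to $\Omega$, and let

$$\theta=\mathbf u_\Omega^T\mathbf r=\frac1{LF^q}\sum_{m\in\Omega}|\alpha_m|^q.$$

Hölder's inequality gives $|\mathbf u_\Omega^T\mathbf r_n|\le\theta^{1-1/q}$ for all $n$. Expanding as before,

$$\theta^2\le\rho^2\|\mathbf u_\Omega\|^2\le\frac{\rho^2\theta^{1-1/q}}{LF^q}\sum_{m\in\Omega}|\alpha_m|^{q-1}\le2^{-1/q}\theta^{2-1/q}.$$

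Hence $\theta\le1/2$. It follows that

$$\frac{F^q}2\le\frac1L\sum_{m\notin\Omega}|\alpha_m|^q\le\frac{2\rho^{2q-4}}L\sum_m\alpha_m^2=2\rho^{2q-2}w. \qquad\square$$

The next lemma says that $\mathbf u$ cannot be nearly maximized at two separated residuals. It tests their midpoint, as Barbarino and Gillis do for the Euclidean score [10, Lemma 1]. Put

$$\gamma=\min\{q-\tfrac12,\ \tfrac12\max\{q,2\}\}.$$

**Lemma 2** *Let $\mathbf b\ne\mathbf b'$ be two of the $\mathbf r_n$, with $\beta=\|\mathbf b\|\ge\|\mathbf b'\|$. Let $\Delta=\|\mathbf b-\mathbf b'\|^2/(4\beta^2)\in(0,1]$. Suppose that $\|\mathbf r_m-\mathbf b\|\le\beta\Delta/16$ for at least $L/\Lambda$ indices $m$. Then $\lambda=1-\mathbf u^T(\mathbf b+\mathbf b')/2$ is positive, and*

$$\frac{\|\mathbf u\|}{\lambda}\lesssim\frac1{\beta\Delta}\left(1+\frac{\Lambda\min\{1,F/\beta^2\}^{\gamma}}{e^{(q-1)\Delta/8}-1}\right). \tag{6}$$

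*Proof:* Let $\mathbf y=(\mathbf b+\mathbf b')/2$ and $\chi=F/\beta^2$. The parallelogram law gives $\|\mathbf y\|^2\le\beta^2(1-\Delta)$, and (4) gives $\|\mathbf u\|\le\chi^{-1/2}/\beta$.

If $\chi\ge e^{-\Delta/2}$, then $\lambda\ge1-e^{-\Delta/4}\ge\Delta/5$ and $\|\mathbf u\|\le e^{1/4}/\beta$. This proves (6) in that case.

Now let $\chi<e^{-\Delta/2}$. Define

$$J(a,a')=\frac{|a|^q+|a'|^q}2-\Big|\frac{a+a'}2\Big|^q\ge0 .$$

Using Lemma 1, the inequality $1-z\ge(1-z^q)/q$ for $z\ge0$, and $f(\mathbf b),f(\mathbf b')\le F$, we obtain

$$\lambda\ge1-\frac{f(\mathbf y)}F\ge\frac1{qLF^q}\sum_mJ(\mathbf r_m^T\mathbf b,\mathbf r_m^T\mathbf b'). \tag{7}$$

Take an index $m$ as in the hypothesis, and let $a=\mathbf r_m^T\mathbf b$ and $a'=\mathbf r_m^T\mathbf b'$. Then $|a-\beta^2|\le\beta^2\Delta/16$, so $a\ge\beta^2e^{-\Delta/15}$. Since $\mathbf b^T(\mathbf b-\mathbf b')\ge2\beta^2\Delta$,

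$$a-a'\ge2\beta^2\Delta-\beta^2\Delta/8\ge a\Delta .$$

The function $J(a,\cdot)$ is nonincreasing on $(-\infty,a]$. Therefore $J(a,a')\ge a^qJ(1,1-\Delta)$.

Write $z_0=1-\Delta/2$ and $x=(q-1)\Delta$, so that $q\Delta\le x+1$. Because $z-\Delta/2\le z_0z$ for $z\le1$,

$$\begin{aligned}J(1,1-\Delta)&=\frac q2\int_{z_0}^1\big(z^{q-1}-(z-\Delta/2)^{q-1}\big)\,dz\\&\ge\frac12(1-z_0^{q-1})(1-z_0^q)\ge\frac{q\Delta x}{2(3+x)^2}.\end{aligned}$$

The last step uses $1-z_0^v\ge v\Delta/(2+v\Delta)$ for $v\ge0$. Substitution in (7) shows that $\lambda>0$ and

$$\frac{\|\mathbf u\|}\lambda\lesssim\frac{\Lambda\chi^{q-1/2}}{\beta\Delta}\cdot\frac{e^{x/15}(3+x)^2}{x}.$$

We have $q-\frac12-\gamma\ge\max\{0,(q-2)/2\}$, so $\chi^{q-1/2}\lesssim\chi^\gamma e^{-x/4}$. Finally,

$$\frac{e^{x/15-x/4}(3+x)^2}x\lesssim\frac1{xe^{x/8}}\le\frac1{e^{x/8}-1},$$

which gives (6). $\square$

For $q=\infty$, take $\mathbf u=\mathbf r/\rho^2$ and $F=\rho^2$. Then $\mathbf u^T\mathbf r=1$ and (4) hold, and only the first case of Lemma 2 occurs. The proof below therefore covers $q=\infty$ on setting $D=0$ and $\Lambda^{1/q}=1$, deleting the second term of (6), and omitting the use of (5).

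*Proof of Theorem 1:* Write $\Gamma=\kappa(1+D)$, and put

$$\zeta=\frac{\Gamma\epsilon}\sigma\le c,\qquad \omega=\frac\epsilon\sigma\Big(1+\frac D{\sqrt N}\Big)\le\frac\zeta\kappa .$$

No implied constant below depends on $c$, which is chosen sufficiently small.

We first note that

$$\Lambda^{1/(2q)}\le2+D/\sqrt N. \tag{8}$$

This is clear if $q\ge\log\Lambda$. Otherwise, $N\le\Lambda$ gives

$$\sqrt N\Lambda^{1/(2q)}\le\Lambda^{1-(q-1)/(2q)}\le\Lambda e^{-(q-1)/2}\le D.$$

Fix a pure pixel $n_i$ of each endmember $i$. We prove by induction on $k$ that, after relabeling,

$$\begin{gathered}\delta_j:=1-s_j[\hat n_j]\le\tfrac14\quad(j\le k),\\ \sigma_{\min}\big([\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_k],\mathbf x[n_{k+1}],\ldots,\mathbf x[n_N]]\big)\ge\sigma/2.\end{gathered} \tag{9}$$

For $k=0$ this follows from $\sqrt N\epsilon\le c\sigma$. Assume it for $0,\ldots,k-1$ and consider iteration $k$.

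*Step 1: Residual geometry.* Let $\mathbf b_i=\mathbf P_{k-1}\mathbf x[n_i]$. Then $\|\mathbf b_i\|\le2K$, and (1) gives

$$\Big\|\mathbf r_n-\sum_is_i[n]\mathbf b_i\Big\|\le2\epsilon. \tag{10}$$

The projection only subtracts a combination of selected pixels. So the induction hypothesis implies

$$\|\mathbf b_i\|\ge\sigma/2\quad(i\ge k),\qquad\|\mathbf b_i-\mathbf b_l\|\ge\sigma/\sqrt2\quad(i>l\ge k). \tag{11}$$

At least $p$ residuals lie within $2\epsilon$ of each $\mathbf b_i$. Hence

$$F\ge f(\mathbf b_k)\ge\Lambda^{-1/q}\|\mathbf b_k\|(\|\mathbf b_k\|-2\epsilon)\ge\Lambda^{-1/q}\sigma^2/8. \tag{12}$$

Together with (4) and (8), this yields $\epsilon\|\mathbf u\|\lesssim\omega$.

*Step 2: The selected pixel is nearly pure.* Let $\mathbf s=\mathbf s[\hat n_k]$ and $\lambda_i=1-\mathbf u^T\mathbf b_i\ge0$. From $\mathbf u^T\mathbf r=1$ and (10),

$$\sum_is_i\lambda_i\le2\epsilon\|\mathbf u\|. \tag{13}$$

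For $j<k$, pixel $\hat n_j$ has zero residual. Thus (4) and (10) give

$$(1-\delta_j)|\mathbf u^T\mathbf b_j|\le\delta_j+2\epsilon\|\mathbf u\|\le3/8.$$

Hence $\lambda_j\ge1/2$, and

$$\sum_{j<k}s_j\lesssim\omega. \tag{14}$$

Relabel the remaining endmembers so that $\lambda_k=\min_{i\ge k}\lambda_i$. For $i>k$, put

$$d_i=\|\mathbf b_i-\mathbf b_k\|,\qquad\beta_i=\max\{\|\mathbf b_i\|,\|\mathbf b_k\|\},\qquad\Delta_i=\frac{d_i^2}{4\beta_i^2}\ge\frac1{32\kappa^2}.$$

Lemma 2 applies to this pair, since $\beta_i\Delta_i/16\ge\sigma/(256\kappa)\ge2\epsilon$. Let $H_i$ be the corresponding right-hand side of (6). As $\lambda_i\ge(\lambda_i+\lambda_k)/2$, (13) gives

$$\sum_{i>k}\frac{s_i}{H_i}\lesssim\epsilon,\qquad\text{where}\quad H_i\le\frac{4\beta_i(1+D)}{d_i^2}. \tag{15}$$

By (11), it follows that $\sum_{i>k}s_i\lesssim\zeta$ and $\sum_{i>k}s_id_i\lesssim\zeta\sigma$. Combining these bounds with (10) and (14),

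$$\delta_k\lesssim\zeta,\qquad\|\mathbf r-\mathbf b_k\|\le\sum_{i>k}s_id_i+4K\sum_{j<k}s_j+2\epsilon\lesssim\zeta\sigma. \tag{16}$$

For small $c$, we obtain $\delta_k\le1/4$ and $\|\mathbf r-\mathbf b_k\|\le t_0\sigma/2$. In particular, $\rho\ge\sigma/4$ and $\rho\le e^{t_0}\beta_i$ for $i>k$.

*Step 3: The errors do not accumulate.* Let

$$\mathbf T=[\mathbf s[\hat n_1],\ldots,\mathbf s[\hat n_k],\mathbf e_{k+1},\ldots,\mathbf e_N].$$

We bound $\|\mathbf T-\mathbf I\|$ using Step 2, which holds at every iteration up to $k$. The diagonal part has norm $\lesssim\zeta$. By (14), the part above the diagonal has Frobenius norm $\lesssim\sqrt N\omega$. Below the diagonal, call an entry *near* if $d_i\le\beta_i/4$ at its iteration, and *far* otherwise.

For a near entry, $\|\mathbf b_i\|\ge3\beta_i/4$, so (15) gives $s_i\lesssim\zeta\|\mathbf b_i\|/K$. After that iteration, the residual of $\mathbf x[n_i]$ has norm at most

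$$\|\mathbf b_i-\mathbf r\|\le\beta_i/4+t_0\sigma/2\le\|\mathbf b_i\|/2.$$

Residual norms never increase. The near entries of each row are therefore dominated by a geometric series with sum $\lesssim\zeta$. Their column sums are also $\lesssim\zeta$. The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. So the near part has norm $\lesssim\zeta$.

For a far entry, $\Delta_i>1/64$. Let $\phi=F/\rho^2\le1$ and $z=t_0(q-1)$. Since $\rho\le e^{t_0}\beta_i$ and $2\gamma\le q+1$, we have $(F/\beta_i^2)^\gamma\lesssim\phi^\gamma e^z$. Hence

$$\frac{\Lambda(F/\beta_i^2)^\gamma}{e^{(q-1)\Delta_i/8}-1}\lesssim\frac{\Lambda\phi^\gamma e^z}{e^{2z}-1}\le\frac{\Lambda\phi^\gamma}{e^z-1}\le\frac{D\phi^\gamma}{\kappa^2},$$

where the last step uses $e^z-1\ge\kappa^2(e^{z/\kappa^2}-1)$. By (15), the far entries of column $j$ have sum

$$\lesssim\frac\epsilon\sigma\big(1+D\kappa^{-2}\phi_j^\gamma\big), \tag{17}$$

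where the subscript $j$ indicates the iteration.

The removed energies satisfy

$$\sum_{j<k}w_j=\frac1L\sum_m\|(\mathbf I-\mathbf P_{k-1})\mathbf x[m]\|^2\le4K^2. \tag{18}$$

Thus (5), $\rho_j\ge\sigma/4$ and $\phi_k\le1$ give $\sum_{j\le k}\phi_j^{\max\{q,2\}}\lesssim\kappa^2$. For $q\ge3/2$, this reads $\sum_{j\le k}\phi_j^{2\gamma}\lesssim\kappa^2$. For $q<3/2$, Hölder's inequality gives

$$\sum_{j\le k}\phi_j^{2\gamma}\le N^{1-\gamma}\Big(\sum_{j\le k}\phi_j^2\Big)^\gamma\lesssim N^{3/2-q}\kappa^2.$$

In both cases, (17) shows that the far part has Frobenius norm $\lesssim(\epsilon/\sigma)(\sqrt N+\nu\kappa D)$.

Adding the four parts,

$$\|\mathbf T-\mathbf I\|\lesssim(\epsilon/\sigma)(\sqrt N+\nu\Gamma)\le c.$$

So $\|\mathbf T-\mathbf I\|\le1/4$ for small $c$. The matrix in (9) is $\mathbf A\mathbf T$ plus a matrix of norm at most $\sqrt N\epsilon\le\sigma/4$. Its smallest singular value is thus at least $\sigma/2$, which completes the induction.

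*Step 4: Conclusion.* The first bound in (3) is in (16). The second follows from $\|\mathbf x[\hat n_k]-\mathbf a_k\|\le\epsilon+2K\delta_k$.

For $k<N$, some column of $\mathbf R^{(k)}$ has norm at least $\sigma/2>6\epsilon$. After iteration $N$, let $\mathbf b_j$ be the longest of the vectors $\mathbf P_N\mathbf x[n_i]$. Applying (10) to pixel $\hat n_j$ gives $(1-2\delta_j)\|\mathbf b_j\|\le2\epsilon$, so $\|\mathbf b_j\|\le4\epsilon$. By (10) again, every residual has norm at most $6\epsilon$. $\square$

### 3.2. A Converse

The factors in $\Gamma$ reflect the behavior of the algorithm itself.

**Theorem 2** *Let $M\ge N\ge3$, $\kappa\ge8$, $\Lambda\ge6N$ and $0<\delta\le1/2$. In each case below, there are data satisfying the model of Sec. 2.1, with every mixed pixel of impurity at least $\delta$, on which SD-SOMP selects a mixed pixel:*

*(a) $1<q\le\infty$ and $\epsilon=72\,\delta\sigma/\Gamma(43)$;*

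*(b) $q=1$ and any $\epsilon>0$;*

*(c) $1\le q\le\infty$ and $\epsilon=\sigma/\sqrt N$.*

*In case (a), that pixel is at distance at least $\kappa\Gamma(43)\epsilon/144$ from every endmember.*

For these parameters, both bounds in (3) are therefore optimal up to absolute constants in front and in the exponent. As in the SPA example of [10], the mistake is arranged to occur after a first projection.

*Proof of Theorem 2:* Let $g=K/4$ and $h=\sigma^2/g^2=16/\kappa^2\le1/4$. Take

$$\mathbf a_{1,2}=g\mathbf e_1\pm(\sigma\mathbf e_2+g\mathbf e_3),\qquad\mathbf a_3=K\mathbf e_3,\qquad\mathbf a_i=\sigma\mathbf e_i\quad(i\ge4).$$

All norms are at most $K$. Replacing $\mathbf a_1,\mathbf a_2$ by $(\mathbf a_1\pm\mathbf a_2)/\sqrt2$ preserves singular values. It leaves diagonal entries $\sqrt2g$ and $\sigma$, and one $2\times2$ block with determinant $\sqrt2\sigma K$ and Frobenius norm at most $\sqrt2K$. Hence $\sigma_{\min}(\mathbf A)\ge\sigma$.

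For a parameter $0<\eta\le2\delta h$, the data consist of:

- $\lceil L/2\rceil$ copies of $\mathbf a_3$, and $p$ copies of every other endmember;
- $p$ copies each of $(1-\delta)\mathbf a_1+\delta\mathbf a_2+g\eta\mathbf e_1$ and $\delta\mathbf a_1+(1-\delta)\mathbf a_2+g\eta\mathbf e_1$;
- $\lfloor L/2\rfloor-(N+1)p\ge L/4$ copies of $(\mathbf a_1+\mathbf a_2)/2$.

The noise level is $g\eta$. Every pixel other than $\mathbf a_3$ has norm below $K/2$, and hence score $f<K^2/2$. The score of $\mathbf a_3$ is at least $K^2/2$. So $\mathbf a_3$ is selected first, which deletes the third coordinate.

The pixels formed from $\mathbf a_1$ and $\mathbf a_2$ now have residuals in the plane of $\mathbf e_1,\mathbf e_2$. Selecting any $\mathbf a_i$ with $i\ge4$ changes neither these residuals nor their scores, and this can happen at most $N-3$ times. Thus a maximizer of $f$ among the planar residuals is eventually selected. The two pure residuals have equal scores by symmetry. It suffices to prove $f(\mathbf z)>f(\mathbf b)$ for

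$$\mathbf b=(g,\sigma),\qquad\mathbf z=\big(g(1+\eta),(1-2\delta)\sigma\big).$$

For $q=\infty$, take $\eta=2\delta h$. Then $\mathbf b^T(\mathbf z-\mathbf b)=0$, so $\|\mathbf z\|>\|\mathbf b\|$ and a mixed pixel is selected.

For finite $q$, put

$$\tau=(q-1)\log\frac{1+h}{1-h},\qquad y_\pm=1+\eta\pm(1-2\delta)h,\qquad W=(1+h)^{q-1}+y_+^{q-1}.$$

We have $y_-/y_+\ge(1-h)/(1+h)$. Also $y_+\le1+h$, so $W\le2e^\tau$. By convexity, with the sum taken over planar residuals,

$$\begin{aligned}\frac{L\,(f(\mathbf z)^q-f(\mathbf b)^q)}{qp\,g^{2q}}&\ge\frac1{p\,g^{2q}}\sum_m(\mathbf r_m^T\mathbf b)^{q-1}\mathbf r_m^T(\mathbf z-\mathbf b)\\&\ge\eta\Big(\frac\Lambda4+W\Big)-2\delta h\big[(1+h)^{q-1}-(1-h)^{q-1}+y_+^{q-1}-y_-^{q-1}\big]\\&\ge\eta\Big(\frac\Lambda4+W\Big)-2\delta hW(1-e^{-\tau}).\end{aligned}$$

For $q=1$ this is positive for every $\eta>0$, which proves (b).

For $q>1$, choose $\eta=2\delta h\min\{1,8(e^\tau-1)/\Lambda\}$. If the minimum is $1$, then $\eta W$ exceeds the subtracted term. Otherwise $\eta\Lambda/4=4\delta h(e^\tau-1)$ is at least that term. Either way, $f(\mathbf z)>f(\mathbf b)$.

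Since $\tau\le2h(q-1)/(1-h)\le43(q-1)/\kappa^2$,

$$g\eta=\frac{8\delta\sigma}\kappa\min\Big\{1,\frac{8(e^\tau-1)}\Lambda\Big\}\le\frac{72\,\delta\sigma}{\Gamma(43)}.$$

The final bound also holds for $q=\infty$. Every mixed pixel differs from $\mathbf a_1$ and $\mathbf a_2$ by at least $2\delta g$ in the third coordinate. It differs from the other endmembers by at least $g$ in the first. As $g\ge2\delta g=\kappa\Gamma(43)\epsilon/144$, this proves (a).

For (c), take $\mathbf a_i=\sigma\mathbf e_i$ and let $\bar{\mathbf a}$ be their mean, which has norm $\sigma/\sqrt N$. Use $p$ copies of each noisy pure pixel $\mathbf a_i-\bar{\mathbf a}$, and let all other pixels equal $\bar{\mathbf a}$. The data have rank $N$, while the pure pixels span only $N-1$ dimensions. SD-SOMP selects a nonzero residual whenever one exists, so its $N$ selections are linearly independent. One of them must be $\bar{\mathbf a}$, whose impurity is $1-1/N\ge\delta$. $\square$

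Fix $q,M,N,L,p,K,\sigma$ and $\delta$. Let $\epsilon^\star$ be the supremum of the noise levels at which SD-SOMP returns one pure pixel of each endmember on all data whose mixed pixels have impurity at least $\delta$.

**Corollary 1** *Assume the parameter conditions of Theorem 2. Let $q>1$, and suppose that $q\ge3/2$ or $N\le\kappa^8$. Then*

$$\sigma\min\Big\{\frac1{\sqrt N},\frac\delta{\Gamma(t_0)}\Big\}\lesssim\epsilon^\star\le\sigma\min\Big\{\frac1{\sqrt N},\frac{72\,\delta}{\Gamma(43)}\Big\}.$$

*If also $q\le1+\kappa^2$, then, with absolute constants,*

$$\epsilon^\star=\Theta\Big(\frac{(q-1)\,\delta\,\sigma}{\Lambda\kappa^3}\Big).$$

*Proof:* The first statement combines Theorems 1 and 2 with $\nu=1$. For $x=(q-1)/\kappa^2\le1$, we have $tx\le e^{tx}-1\le e^tx$. So $\Gamma(t_0)$ and $\Gamma(43)$ both have order $\Lambda\kappa^3/(q-1)$, which is at least $\Lambda\ge\sqrt N$. $\square$

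### 3.3. Finite $q$ and Outliers

The preceding bounds favor large $q$. However, with $q=\infty$ a single outlier of norm above $K+\epsilon$ spoils the first selection. Finite $q$ can avoid this.

**Theorem 3** *Let $1<q<\infty$. Suppose that some of the $L$ pixels are outliers, and that the others satisfy the model of Sec. 2.1. Let $\Lambda=L/p$, with outliers counted in $L$, and assume (2). Suppose that every outlier $\mathbf x[n]$ satisfies*

$$\|\mathbf x[n]\|^2\le\frac{p^{1/q}\sigma^2}{20},\qquad\max_{m\ne n}|\mathbf x[m]^T\mathbf x[n]|\le\mu:=\frac{\sigma^2}{100\,\kappa\sqrt N\,\Lambda^{1/q}}.$$

*Then the $N$ iterations of SD-SOMP select no outlier, and (3) holds.*

*Proof of Theorem 3:* Add to the induction hypothesis that no outlier has been selected. At iteration $k$, let $\boldsymbol\Pi=\mathbf I-\mathbf P_{k-1}$. By (9), each outlier satisfies $\|\boldsymbol\Pi\mathbf x[n]\|\le2\sqrt N\mu/\sigma$. Consequently $\|\boldsymbol\Pi\mathbf x[m]\|\le2K$ for every pixel, and (18) remains valid.

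For an outlier $n$ and $m\ne n$,

$$|\mathbf r_m^T\mathbf r_n|\le\mu+\|\boldsymbol\Pi\mathbf x[m]\|\,\|\boldsymbol\Pi\mathbf x[n]\|\le5\kappa\sqrt N\mu.$$

Therefore

$$f(\mathbf r_n)\le L^{-1/q}\|\mathbf x[n]\|^2+5\kappa\sqrt N\mu\le\Lambda^{-1/q}\sigma^2/10.$$

This is below the bound (12), so the selected pixel is not an outlier. Lemmas 1 and 2 hold for arbitrary vectors. Apart from (18), the proof of (3) applies the model only to pure and selected pixels, so it goes through unchanged. $\square$

For example, draw outliers independently and uniformly from the sphere of radius $2K$. The spherical cap bound and a union bound show that, with probability at least $1-1/L$, their correlations with other pixels are at most $4K^2\sqrt{6\log L/M}$ in absolute value. Fix $N$, $\kappa$ and $q$, and let $p\ge(80\kappa^2)^q$. Subject to (2), Theorem 3 then permits $L$ up to a constant times $p\,(M/\log L)^{q/2}$, with all but $Np$ pixels being outliers.

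## 4. CONNECTION TO EXISTING RESULTS

Setting $\epsilon=0$ and $p=1$ in Theorem 1 gives the main theorem of [4]. Theorem 2(b) shows that its condition $q>1$ cannot be dropped from a worst-case noise guarantee.

For $q=\infty$, the theorem of Gillis and Vavasis [7], used in [8], assumes $\epsilon\lesssim\sigma/(\sqrt N\kappa^2)$ and gives endmember error $O(\kappa^2\epsilon)$. This error is tight for $N\ge3$ [10]. The analysis in [7] also covers other fixed, smooth, strongly convex scores, but the finite-$q$ score is a data-dependent seminorm.

Theorem 1 gives error $O(\kappa^2\epsilon)$ for every finite

$$q\ge1+2^{10}\kappa^2\log(1+\Lambda),$$

since then $\Gamma\le2\kappa$. It does so under a noise condition of the weaker order $\sigma/(\sqrt N+\kappa)$. In contrast, $q\le1+\kappa^2(\log\Lambda)/86$ gives $\Gamma(43)\ge\kappa\sqrt\Lambda$. Under the conditions of Theorem 2, the transition to SPA-like accuracy therefore occurs at $q$ of order $\kappa^2\log\Lambda$.

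Our lower bounds apply to SD-SOMP only. For instance, SPA with semidefinite preconditioning tolerates noise of order $\sigma/N^{3/2}$ when $M=N$ [11]. Theorem 2 shows that no choice of $q$ gives such a conditioning-free tolerance.

For outliers, [7] adds a post-processing stage that handles at most $M-N$ of them. Theorem 3 allows more and needs no extra stage, but it requires incoherence and repeated pure pixels. Recognizing outliers by their small correlations is an existing idea [12, 13], and Coherence Pursuit [13] uses an $\ell_1$ or $\ell_2$ score close to that of SD-SOMP. Theorem 3 shows that this effect survives all $N$ projections and is compatible with pure pixel identification.

## 5. CONCLUSION AND DISCUSSION

We extended the noiseless identifiability theorem for SD-SOMP to small bounded noise for every $q>1$, and to incoherent outliers of bounded norm for finite $q$. Under the conditions of Theorem 2, the error bounds are optimal up to absolute constants, including one in an exponent.

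Two questions remain open. When $q<3/2$ and $N>\kappa^8$, we do not know whether the factor $\nu\le N^{1/4}$ in (2) is necessary. Also, our analysis does not cover the randomized algorithm SD-ReOMP of [4], which reuses one random vector in all iterations.

## 6. REFERENCES

[1] J.M. Bioucas-Dias, A. Plaza, N. Dobigeon, M. Parente, Q. Du, P. Gader, and J. Chanussot, "Hyperspectral unmixing overview: Geometrical, statistical, and sparse regression-based approaches," *IEEE J. Sel. Topics Appl. Earth Observ.*, vol. 5, no. 2, pp. 354–379, 2012.

[2] E. Esser, M. Moller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, vol. 21, no. 7, pp. 3239–3252, 2012.

[3] E. Elhamifar, G. Sapiro, and R. Vidal, "See all by looking at a few: Sparse modeling for finding representative objects," in *Proc. IEEE CVPR*, 2012, pp. 1600–1607.

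[4] X. Fu, W.-K. Ma, T.-H. Chan, J.M. Bioucas-Dias, and M.-D. Iordache, "Greedy algorithms for pure pixels identification in hyperspectral unmixing: A multiple-measurement vector viewpoint," in *Proc. EUSIPCO*, 2013.

[5] J.A. Tropp, A.C. Gilbert, and M.J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, vol. 86, no. 3, pp. 572–588, 2006.

[6] M.C.U. Araújo et al., "The successive projections algorithm for variable selection in spectroscopic multicomponent analysis," *Chemometrics and Intelligent Laboratory Systems*, vol. 57, no. 2, pp. 65–73, 2001.

[7] N. Gillis and S.A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, pp. 698–714, 2014.

[8] X. Fu, W.-K. Ma, T.-H. Chan, and J.M. Bioucas-Dias, "Self-dictionary sparse regression for hyperspectral unmixing: Greedy pursuit and pure pixel search are related," *IEEE J. Sel. Topics Signal Process.*, 2015, arXiv:1409.4320.

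[9] J. Jin, Z.T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," arXiv:2403.11013, 2024.

[10] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," *SIAM J. Matrix Anal. Appl.*, vol. 46, no. 3, pp. 2140–2170, 2025, arXiv:2411.16195.

[11] N. Gillis and S.A. Vavasis, "Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization," *SIAM J. Optim.*, vol. 25, no. 1, pp. 677–698, 2015.

[12] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.

[13] M. Rahmani and G.K. Atia, "Coherence pursuit: Fast, simple, and robust principal component analysis," *IEEE Trans. Signal Process.*, 2017, arXiv:1609.04789.
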